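# Universal power laws for the objective priors of convolution parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramos, Rodrigues, Ramos, Dey and Louzada observed that objective priors for gamma-type models behave as power laws, mostly with exponents between 1/2 and 1. We show that this range comes from infinite divisibility. For the convolution (shape) parameter $\phi$ of any infinitely divisible law, a finite Jeffreys prior lies between multiples of $\phi^{-1}$ and $\phi^{-1/2}$ at infinity. Our main theorem determines this prior from the characteristic function, for all $\phi$ and up to universal constants. It holds in every dimension whenever the Lévy measure is unimodal in a weak sense, without moment or scaling assumptions. It gives an exact criterion for posterior propriety, and it identifies the exponents strictly between 1/2 and 1 as reciprocals of tail exponents of the data. With nuisance parameters and light tails, the exponents are multiples of 1/2 determined by the cumulants.

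**Keywords:** Fisher information; infinite divisibility; objective prior; posterior propriety; power law.

## 1. Introduction

Objective Bayesian analysis derives the prior from the model by a formal rule, most often the Jeffreys rule or the reference algorithm [2, 3, 4]. The result is usually improper, and its behavior at the boundary of the parameter space decides whether a posterior exists. Since the Fisher information is seldom explicit, this behavior is normally studied one model at a time [5].

Ramos et al. [1] made such a study of the Stacy (generalized gamma) family. Using expansions of the trigamma function, they found that the usual priors are asymptotic power laws, and they pointed out that the exponents lie between 1/2 and 1. One of their priors leaves this range. The reference prior that puts the shape $\phi$ first has exponents 1/2 at zero and 3/2 at infinity, and it is the only one they examined that gives a proper posterior in the full model. They proposed investigating other distributions. This raises three questions: why these exponents occur, how general they are, and how to find them without a formula for the density.

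The gamma shape is a *convolution parameter*: it adds when independent variables are added. So are the Poisson mean, the normal variance, and the shapes of the inverse Gaussian, Tweedie and tempered stable families. Earlier results on Fisher information in such models concern particular regimes. Aït-Sahalia and Jacod [7] treated small times for processes with a stable component, and Trabs [8] derived information bounds for the Lévy measure at a fixed time. Bobkov, Chistyakov and Götze [9, 10] studied the location information of sums with a normal or stable limit. We know of no two-sided estimate that is uniform in both $\phi$ and the law.

In this paper we prove such an estimate (Theorem 2.6). It says that the Cramér–Rao bound from a single value of the empirical characteristic function is sharp up to constants. We use it to find exponents and to decide propriety. We also show that the range $[1/2,1]$ is universal when $\phi$ is the only unknown, and that nuisance parameters produce the exponent 3/2.

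Section 2 introduces the model and states the theorems. Section 3 applies them to common objective priors, and Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2. A general model

Let $X_\phi$, $\phi>0$, be a nonconstant random vector in $\mathbb R^d$ with $Ee^{iu\cdot X_\phi}=e^{-\phi\Psi(u)}$, where

$$\Psi(u)=-ib\cdot u+\tfrac12u^\top\Sigma u+\int\big(1-e^{iu\cdot x}+iu\cdot x\,1_{|x|\le1}\big)\,\nu(dx)\tag{1}$$

and $\nu$ is the Lévy measure [6]. Table 1 lists some examples.

**Table 1.** Models of the form (1), with the order $a$ of Definition 2.2.

| Distribution | Lévy density | $a$ |
|---|---|---|
| Normal | $0$ | 1 |
| Gamma (Stacy with known power, after transformation) | $x^{-1}e^{-x}$, $x>0$ | 1 |
| Tweedie ($\alpha<1$), inverse Gaussian ($\alpha=\frac12$) | $x^{-1-\alpha}e^{-x}$, $x>0$ | $\max(1,\lceil-\alpha\rceil)$ |
| Stable, tempered stable, variance gamma | $c_\pm\lvert x\rvert^{-1-\alpha}e^{-\lambda_\pm\lvert x\rvert}$ | 1 |
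| Normal inverse Gaussian ($\lvert\beta\rvert<1$) | $\lvert x\rvert^{-1}e^{\beta x}K_1(\lvert x\rvert)$ | 1 |
| Any self-decomposable law on $\mathbb R^d$ | need not exist | 1 |
| Poisson, negative binomial | $\nu$ is discrete | none |

**Definition 2.1.** We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ in the indicated range, $f\asymp g$ if $f\lesssim g\lesssim f$, and $f\sim g$ if $f/g\to1$.

**Definition 2.2** (after Olshen and Savage [14]). Let $a\ge1$ be an integer and let $W$ have density $aw^{a-1}$ on $(0,1)$. The measure $\nu$ is *$a$-unimodal* if $\nu(A)=\int P(Wy\in A)\,\rho(dy)$ for some measure $\rho$ on $\mathbb R^d\setminus\{0\}$.

A Lévy density has this property if $r\mapsto r^{d-a}\nu(rx)$ is nonincreasing for every $x$. In particular, every density that is nonincreasing along rays is $d$-unimodal.

**Definition 2.3.** For $\chi:\mathbb R^d\to\mathbb C$, put $\|\chi\|_\phi^2=E|S(X_\phi)|^2$ if there is a square-integrable $S$, necessarily unique, such that

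$$E\big[S(X_\phi)e^{iu\cdot X_\phi}\big]=\chi(u)e^{-\phi\Psi(u)}\quad\text{for all }u.$$

Otherwise put $\|\chi\|_\phi=\infty$.

If $\chi$ is the derivative of $-\phi\Psi$ in a parameter, this is the equation satisfied by the score. Thus $\|\chi\|_\phi^2$ is the usual Fisher information in every regular model, and its definition needs no regularity.

Write $[\chi](u,v)=\chi(u)\overline{\chi(v)}$. Let $\preceq$ denote the positive semidefinite order on kernels and matrices, and set

$$K(u,v)=u^\top\Sigma v+\int(e^{iu\cdot x}-1)(e^{-iv\cdot x}-1)\,\nu(dx).$$

**Proposition 2.4.**

1. *$\|\chi\|_\phi\le N$ if and only if $[\chi]\preceq N^2e^{\phi K}$. If $\chi(0)=0$, then $e^{\phi K}$ may be replaced by $e^{\phi K}-1$. In particular, the norm does not depend on $b$.*
2. *$\|\chi\|_\phi$ is nonincreasing in $\phi$. If $\chi(0)=0$, so is $\sqrt\phi\,\|\chi\|_\phi$.*
3. *$\|\chi\xi\|_{\phi+\phi'}\le\|\chi\|_\phi\|\xi\|_{\phi'}$.*
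4. *If $g\in L^2(\nu)$ and $\hat g(u)=\int(e^{iu\cdot x}-1)g\,d\nu$, then $\|\hat g\|_\phi^2\le\phi^{-1}\int|g|^2d\nu$.*

*Proof.* See Appendix A.1. ∎

The ideas behind this proposition are known. Item 1 is a form of the efficiency of characteristic function methods [11]. Item 2 corresponds to the maximal correlation inequality of [12], which Courtade [13] applied to location information.

### 2.1 Case when only $\phi$ is unknown

The Jeffreys prior is $J(\phi)=\|\Psi\|_\phi$. We compare it with the explicit nonincreasing function

$$B(\phi)=\sup_{u}\frac{|\Psi(u)|}{\sqrt{e^{2\phi\operatorname{Re}\Psi(u)}-1}}\qquad(0/0=0).\tag{2}$$

**Theorem 2.5.** *In every model (1), $\sqrt\phi\,J(\phi)$ is nonincreasing and $J\ge B$. Moreover $B(\phi)\ge1/(3\phi)$ whenever $\phi\sup\operatorname{Re}\Psi>1$. Hence, unless $J\equiv\infty$,*

$$\phi^{-1}\lesssim J(\phi)\lesssim\phi^{-1/2}\qquad(\phi\to\infty).$$

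*For compound Poisson laws, $J(\phi)\asymp\phi^{-1/2}$ as $\phi\to0$. For all other laws, $J(\phi)\ge1/(3\phi)$ for every $\phi$.*

*Proof.* See Appendix A.2. ∎

The main result is the matching upper bound.

**Theorem 2.6.** *There are constants $c,C>0$, depending only on $d$ and $a$, such that every model (1) with an $a$-unimodal Lévy measure satisfies*

$$B(\phi)\le J(\phi)\le C\,B(c\phi)\qquad\text{for all }\phi>0.$$

*Proof.* See Appendix A.3. ∎

The constant $c$ cannot be removed. For the gamma law with a nonzero drift, $B(\phi)$ is finite for $\phi\ge1$, while $J(\phi)$ is finite only for $\phi>2$.

Nor can the hypothesis on $\nu$ be removed. Take $\sum_{j\le m}x_j(N_j-N_j')$, with independent Poisson($\phi$) variables and rationally independent $x_j$. The sum determines each difference $N_j-N'_j$, so $J(1)\ge\sqrt m/3$. However, $B(1)\le1$ because $\Psi$ is real.

Let $O$ be the union of the open balls on which $\nu$ dominates a positive multiple of Lebesgue measure.

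**Theorem 2.7.** *Suppose that $\nu$ is $a$-unimodal, that $B$ is finite, and that every $X_\phi$ has a Lebesgue density. Consider $n\ge2$ independent observations. If*

$$\int_0^1\phi^nB(\phi)\,d\phi<\infty,\tag{3}$$

*then the Jeffreys posterior is proper for almost every sample. If (3) fails, it is improper for almost every sample in $O^n$.*

*Proof.* See Appendix A.4. ∎

On the line, $O$ is empty only for normal laws, which satisfy (3). There, (3) is necessary and sufficient for propriety almost everywhere.

For a stable law of index $\alpha<1$ with nonzero drift, $B(\phi)\asymp\phi^{-1/\alpha}$ at zero, so (3) reads $n>1/\alpha-1$. For $\nu(x)=|x|^{-1}\log(1/|x|)$ on $(-1,1)$ with nonzero drift, $\operatorname{Re}\Psi(u)\asymp\log^2|u|$ at infinity. Then $e^{c/\phi}\lesssim B(\phi)<\infty$ near zero, and (3) fails for every $n$.

### 2.2 General case when $\phi$ and other parameters are unknown

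Now let $\Psi$ depend on $\eta\in\mathbb R^p$, and put $\chi_0=\Psi$ and $\chi_j=\partial\Psi/\partial\eta_j$. The information matrix $I(\phi,\eta)$ is the Gram matrix of $\chi_0,\phi\chi_1,\dots,\phi\chi_p$ in the norm $\|\cdot\|_\phi$. Let $V$ be the real span of $\chi_0,\dots,\chi_p$, and $V'$ that of $\chi_1,\dots,\chi_p$. Define

$$\pi_J=\sqrt{\det I},\qquad \pi_R=\inf_{\chi\in V'}\|\Psi-\chi\|_\phi .$$

The first is the Jeffreys prior. The second is the square root of the efficient information for $\phi$, from which the reference prior with $\phi$ first is built [3]. By Proposition 2.4, $\sqrt\phi\,\pi_R$ is always nonincreasing.

For exact exponents, take $d=1$, fix $\eta$, and assume the following.

**(H1)** $\nu\ne0$ has a density that is nonincreasing in $|x|$ on each half-line, and $\int|x|^md\nu<\infty$ for all $m\ge2$.

**(H2)** $I(\phi,\eta)$ is finite for some $\phi$, and each $\chi_j$ has the form

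$$c\,iu+c'u^2+\int(e^{iux}-1-iux)\,g\,d\nu,\qquad\int|x|^mg^2d\nu<\infty\ \text{ for all }m\ge2,\tag{4}$$

with real $c,c',g$, where $c'=0$ if $\Sigma=0$.

**(H3)** No nontrivial real combination of $\chi_0,\dots,\chi_p$ vanishes to infinite order at $u=0$.

Let $r_0<\dots<r_p$ be the orders of vanishing at $0$ that occur in $V$. Let $r_*$ be the largest order of $\Psi-\chi$ over $\chi\in V'$, and let $A(iu)^{r_*}$ be the corresponding leading term.

These orders have a simple meaning in terms of the cumulants $\kappa_r$ of $X_1$. The $r_j$ are the values of $r$ at which the Jacobian of $(\phi\kappa_1,\dots,\phi\kappa_r)$ gains rank, and $r_*$ is the number of cumulants needed to identify $\phi$ to first order.

**Theorem 2.8.** *Under (H1)–(H3), there is $C(\eta)\in(0,\infty)$ such that, as $\phi\to\infty$,*

$$\pi_J\sim C(\eta)\,\phi^{\,p-(r_0+\dots+r_p)/2},\qquad \pi_R\sim|A|\sqrt{r_*!}\,(\kappa_2\phi)^{-r_*/2}.$$

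*Proof.* See Appendix A.5. ∎

## 3. Power-law behavior of some common objective priors

Jeffreys' first rule assigns the prior $1/\phi$ to a positive parameter. Theorem 2.6 tells us when his general rule agrees with it.

**Corollary 3.1.** *Let $\nu$ be $a$-unimodal, and suppose the law is not compound Poisson. Then $J(\phi)\asymp1/\phi$ on $(0,\infty)$ if and only if $|\operatorname{Im}\Psi|\lesssim\operatorname{Re}\Psi$. For symmetric laws, $1/3\le\phi J(\phi)\le C(d,a)$.*

*Proof.* The lower bound is in Theorem 2.5. If $|\Psi|\le M\operatorname{Re}\Psi$, then $e^{2z}-1\ge z^2$ gives $B(\phi)\le M/\phi$, and Theorem 2.6 applies. Symmetric laws have $M=1$.

Conversely, suppose $B(\phi)\le M/\phi$. Then $\Psi(u)=0$ wherever $\operatorname{Re}\Psi(u)=0$. Elsewhere, the choice $\phi=1/\operatorname{Re}\Psi(u)$ gives $|\Psi(u)|\le3M\operatorname{Re}\Psi(u)$. ∎

The Fourier multiplier $\Psi e^{-\phi\Psi}$ has norm at most $J(\phi)$ on $L^1(\mathbb R^d)$. So, in this class, the same sector condition characterizes bounded analyticity of the convolution semigroup on $L^1$. For subordinators with completely monotone Lévy density this is due to Gomilko and Tomilov [15], who also found the angle.

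The next result links power laws in the prior to power laws in the data. It also shows that every exponent between 1/2 and 1 occurs.

**Corollary 3.2.** *Let $d=1$, let $\nu$ be $a$-unimodal and $J\not\equiv\infty$, and let $X_1$ have a finite nonzero mean. For $1<\alpha<2$,*

$$J(\phi)\asymp\phi^{-1/\alpha}\ \ (\phi\to\infty)\quad\Longleftrightarrow\quad P(|X_1|>x)\asymp x^{-\alpha}\ \ (x\to\infty).$$

*Proof.* Put $h(u)=\Sigma u^2+\int(1\wedge u^2x^2)\,d\nu$. It is nondecreasing for $u>0$ and satisfies $h(2u)\le4h(u)$. Both $1-E\cos(zW)$ and $E(1\wedge z^2W^2)$ are $\asymp1\wedge z^2$, so $\operatorname{Re}\Psi\asymp h$. We show that each side of the equivalence holds exactly when $h(u)\asymp u^\alpha$ as $u\downarrow0$.

Choose $u_0$ with $|\Psi(u)|\asymp u$ on $(0,u_0]$. Since $B(\phi_0)<\infty$ for some $\phi_0$, and $\operatorname{Re}\Psi$ is bounded away from zero for $|u|>u_0$, these frequencies contribute an exponentially small amount to (2). By Theorem 2.6, the left side is therefore equivalent to

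$$\sup_{0<u\le u_0}\phi^{1/\alpha}u\,\big(e^{2\phi\operatorname{Re}\Psi(u)}-1\big)^{-1/2}\asymp1.\tag{5}$$

If $h(u)\asymp u^\alpha$, the substitution $z=\phi u^\alpha$ gives (5).

Conversely, assume (5). Taking $\phi=1/\operatorname{Re}\Psi(u)$ gives $u^\alpha\lesssim\operatorname{Re}\Psi(u)$. At a near-maximizer $u_\phi$, the number $z=\phi\operatorname{Re}\Psi(u_\phi)$ then satisfies $z^{1/\alpha}(e^{2z}-1)^{-1/2}\gtrsim1$. Since $1/\alpha>1/2$, this forces $z\asymp1$, and hence $u_\phi\asymp\phi^{-1/\alpha}$. The doubling property gives $h(\phi^{-1/\alpha})\asymp1/\phi$.

For the right side, let $\tilde X$ be the difference of two independent copies of $X_1$. As $u\downarrow0$,

$$2u^2\int_0^{1/u}xP(|\tilde X|>x)\,dx=E(1\wedge u^2\tilde X^2)\asymp\frac1u\int_0^u\big(1-e^{-2\operatorname{Re}\Psi(v)}\big)dv\asymp h(u).$$

A tail of order $x^{-\alpha}$ thus gives $h(u)\asymp u^\alpha$. In the other direction, Markov's inequality gives the upper tail bound. The lower bound follows by subtracting the integrals over $(0,x)$ and $(0,Mx)$ for a large fixed $M$. The symmetrization inequalities transfer these bounds between $\tilde X$ and $X_1$. ∎

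We turn to the models $sX_\phi$ and $m+sX_\phi$, with unknown scale $s$ and location $m$. The nuisance directions are $u\Psi'(u)$ and $iu$. Here $\pi_R$ depends only on $\phi$. The factorization rule of [3], as used in [1], gives the reference priors $\pi_R(\phi)/s$ with $\phi$ first and $J(\phi)/s$ with $\phi$ last.

For the rest of this section, assume (H1), that the density $\nu$ is locally absolutely continuous off $0$, and that $\int|x|^l(x\nu'/\nu)^2d\nu<\infty$ for all $l\ge2$. Integration by parts gives

$$u\Psi'(u)=-i\kappa_1u+\int(e^{iux}-1-iux)\Big(1+\frac{x\nu'}{\nu}\Big)d\nu,\tag{6}$$

which has the form (4).

**Corollary 3.3.** *Suppose the information matrix is finite for some $\phi$, and let $\phi\to\infty$.*

1. *If the scale is unknown and $\kappa_1\ne0$, then $\pi_J\sim C\phi^{-1/2}/s$ and $\pi_R\sim1/(\sqrt2\,\phi)$.*
2. *If location and scale are unknown, then $\pi_R\sim|\kappa_r|(\kappa_2\phi)^{-r/2}/\sqrt{24}$, where $r=3$ if $\kappa_3\neq0$ and $r=4$ otherwise.*

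*Proof.* The coefficient of $(iu)^r$ in $\Psi-t\,u\Psi'$ is $(tr-1)\kappa_r/r!$. In the first case the orders are 1 and 2, and $t=1$ gives $A=\kappa_2/2$. In the second case $V'$ has orders 1 and 2. Taking $t=1/2$ and removing the linear term leaves $\kappa_3(iu)^3/12+\kappa_4(iu)^4/24+\cdots$, where $\kappa_4=\int x^4d\nu>0$. Apply Theorem 2.8. ∎

The first item extends the behavior of the gamma prior $\sqrt{\phi\psi'(\phi)-1}$ found in [1]. The pair of exponents $(1/2,3/2)$ found there, and the role of the ordering, also recur in a large class.

**Corollary 3.4.** *Let location and scale be unknown and $\Sigma=0$. Suppose that, for some $\alpha\in(0,2)$, $\nu(x)+\nu(-x)\gtrsim x^{-1-\alpha}$ as $x\downarrow0$ and $g=1+\alpha+x\nu'/\nu\in L^2(\nu)$. Then*

$$\pi_R\asymp\phi^{-1/2}\ \ (\phi\to0),\qquad \pi_R\asymp\phi^{-3/2}\ \ (\phi\to\infty),$$

*with $\phi^{-2}$ in place of $\phi^{-3/2}$ if $\kappa_3=0$. The prior $\pi_R(\phi)/s$ gives a proper posterior for almost every sample of size $n\ge2$. The priors $J(\phi)/s$ and $1/(\phi s)$ give improper posteriors for every sample.*

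This covers the inverse Gaussian, normal inverse Gaussian and exponentially tempered stable families.

*Proof.* We have $\operatorname{Re}\Psi(u)\gtrsim u^2\wedge|u|^\alpha$ and $|\Psi(u)|\lesssim|u|+u^2$. So $B$ is finite for both $\Psi$ and $\Psi-iu$. By Theorem 2.6 and Proposition 2.4(1), $\|\Psi\|_\phi$ and $\|iu\|_\phi$ are finite for all $\phi$.

By (6), $u\Psi'-\alpha\Psi-\hat g$ is a multiple of $iu$. Proposition 2.4(4) now shows that $I$ is finite and that $\phi\pi_R^2\le\alpha^{-2}\int g^2d\nu$. Corollary 3.3 gives the behavior at infinity. Since $\phi\pi_R^2$ is nonincreasing, bounded and positive for large $\phi$, it has a finite positive limit at zero. In particular, $\pi_R$ is integrable.

Let $p_\phi$ be the continuous density of $X_\phi$, and put

$$L_\phi(y)=\iint s^{-n-1}\prod_{i=1}^np_\phi\Big(\frac{y_i-m}{s}\Big)\,dm\,ds.$$

For $n=2$, $L_\phi(y)=1/(2|y_1-y_2|)$, because the difference of two copies of $X_\phi$ is symmetric. This proves propriety for $n=2$. Integrating out $y_3,\dots,y_n$ extends it to almost all larger samples.

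Standardizing $X_\phi$ does not change $L_\phi$. By Fourier inversion and dominated convergence, the standardized densities tend to the normal density. Fatou's lemma gives $\liminf_{\phi\to\infty}L_\phi(y)>0$. Since $J(\phi)\ge1/(3\phi)$, the other two posteriors are improper. ∎

## 4. Discussion

The exponents 1/2 and 1 belong to the Poisson mean and the normal variance, and every finite Jeffreys prior for a convolution parameter lies between them at infinity. Under unimodality, the order of the prior is found by maximizing an explicit function of $\Psi$, even when the density has no closed form. Exponents above 1 at infinity require nuisance parameters. In light-tailed models they arise when those parameters absorb the mean and the variance.

The results have limits. Lattice laws are covered by Theorem 2.5 but not by Theorem 2.6. Theorem 2.8 describes large $\phi$ at a fixed $\eta$. The Stacy family with unknown power is not of the form (1), so Corollary 3.4 parallels the three-parameter result of [1] without containing it. A version of Theorem 2.6 for the whole information matrix remains open.

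## Appendix A

### A.1 Proof of Proposition 2.4

For a trigonometric polynomial $f(x)=\sum_jc_je^{iu_j\cdot x}$, put $t_j=c_je^{-\phi\Psi(u_j)}$. Since $K(u,v)=\Psi(u)+\overline{\Psi(v)}-\Psi(u-v)$,

$$E|f(X_\phi)|^2=\sum_{j,l}t_j\bar t_l\,e^{\phi K(u_j,u_l)},\qquad Ef(X_\phi)=\sum_jt_j.$$

Such $f$ are dense in $L^2$ of any probability law. By the Riesz representation theorem, $\|\chi\|_\phi\le N$ is therefore equivalent to

$$\Big|\sum_jc_j\chi(u_j)e^{-\phi\Psi(u_j)}\Big|^2\le N^2E|f(X_\phi)|^2\quad\text{for all such }f.\tag{7}$$

If $\chi(0)=0$, centering $f$ does not change the left side. This proves item 1.

By the Schur product theorem, every pointwise power $K^m$ is positive semidefinite. Hence $e^{\phi K}$ and $(e^{\phi K}-1)/\phi$ increase with $\phi$ in the order $\preceq$, which gives item 2. The same theorem lets us multiply two inequalities from item 1, which gives item 3. Finally, Cauchy–Schwarz gives $[\hat g]\preceq K\int|g|^2d\nu$, and $\phi K\preceq e^{\phi K}-1$. This gives item 4. ∎

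### A.2 Proof of Theorem 2.5

Monotonicity is Proposition 2.4(2). Item 1 of that proposition, at a single frequency, gives $J\ge B$, since $K(u,u)=2\operatorname{Re}\Psi(u)$. If $\phi\sup\operatorname{Re}\Psi>1$, some $u$ has $\operatorname{Re}\Psi(u)=1/\phi$. Then $B(\phi)\ge(e^2-1)^{-1/2}/\phi\ge1/(3\phi)$.

It remains to treat bounded $\operatorname{Re}\Psi$. Averaging $u$ over normal laws of growing variance shows that $\Sigma=0$ and $\Lambda:=\nu(\mathbb R^d)\le\sup\operatorname{Re}\Psi$. So $\Psi(u)=-ib_0\cdot u+\int(1-e^{iu\cdot x})\,d\nu$.

If $b_0\ne0$, then $B\equiv\infty$. If $b_0=0$, the law is compound Poisson. Since $\operatorname{Re}\Psi$ takes every value in $[0,\Lambda)$, Proposition 2.4(4) gives

$$\frac{\Lambda^2}{e^{2\phi\Lambda}-1}\le B(\phi)^2\le J(\phi)^2\le\frac\Lambda\phi.\tag{8}$$

This proves the theorem. It also shows that $J(\phi)\le3B(\phi)$ whenever $\phi\sup\operatorname{Re}\Psi\le1$. ∎

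### A.3 Proof of Theorem 2.6

We split off a bounded number of extreme jumps and differentiate their law directly. The other jumps are handled by integrating by parts in the jump sizes, an idea that goes back to Bismut [16]. We use two published results.

* **Mecke formula** [18, Chapter 4]. For a Poisson process $\Pi$ with intensity $\mu$, the expected sum of $F(y_1,\dots,y_k,\Pi)$ over ordered tuples of distinct points equals $\int EF(y_1,\dots,y_k,\Pi+\sum_j\delta_{y_j})\,d\mu^k$. This holds for $F\ge0$, and under absolute integrability.
* **Three-summand bound** [9, Proposition 4.1 in the arXiv version]. If three independent real variables have densities of total variation $v_1,v_2,v_3$, their sum has location Fisher information at most $(v_1v_2+v_1v_3+v_2v_3)/2$.

Constants $c\le1$ and $C$ depend only on $d$ and $a$, and may change from line to line. It suffices to prove

$$J(\phi)\le C/\phi+C\,B(c\phi).\tag{9}$$

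Indeed, by A.2, either $1/\phi\le3B(\phi)$ or $J(\phi)\le3B(\phi)$, and $B$ is nonincreasing.

In proving (9) we may replace $\Psi$ by $\Psi+\varepsilon|u|$. This increases $B(\phi)$ by at most $1/\phi$, and (7) passes to the limit $\varepsilon\to0$. The replacement adds a multiple of $|y|^{-d-1}dy$ to $\rho$, so we assume that $\rho$ has such a component.

**Step 1: ordering the jumps.** Note that $\int(1\wedge|y|^2)\,d\rho<\infty$. Realize the jumps of $X=X_\phi$ as $yW_y$, where the points $y$ form a Poisson process of intensity $\phi\rho$ and the $W_y$ are independent copies of $W$. Give the points independent uniform labels to break ties; we suppress these from the notation.

List the points as $Y_1,Y_2,\dots$ in *rounds* of $d$ points. At each step, take the remaining point farthest from the linear span of those already taken in the current round. The added component of $\rho$ ensures that each round is a basis. Each round starts with the longest remaining point, so every point is eventually listed. Let $A_m=\sum Y_jY_j^\top$, summed over round $m$.

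Let $z_1,\dots,z_d$ be the points of round $m$, with Gram–Schmidt vectors $e_1,\dots,e_d$. Suppose $y=\sum c_iz_i$ loses to $z_i$ at every step $i$ of this round. Then $|y\cdot e_i|\le z_i\cdot e_i$, and also $|z_l\cdot e_i|\le z_i\cdot e_i$ for $l>i$. Hence $|c_i|\le1+\sum_{l>i}|c_l|$, so $|c_i|\le2^{d-i}$. It follows that

$$yy^\top\preceq4^dA_m,\qquad A_{m'}\preceq d\,4^dA_m\quad(m'\ge m).\tag{10}$$

Put $L=3(a+2)$, $k=Ld$ and $\mathbf Y=(Y_1,\dots,Y_k)$. Call a $k$-tuple $\mathbf y$ *admissible* if its rounds are bases and the rule, applied to its entries alone, lists them in the given order. Let $D=D(\mathbf y)$ be the set of points that lose at all $k$ steps, and let $\tau=\rho(D^c)$. The set $D$ is bounded and contains a punctured neighborhood of $0$, so $\tau<\infty$.

An admissible tuple of points of the process equals $\mathbf Y$ exactly when all other points lie in $D$. By the Mecke formula, $\mathbf Y$ has law $\phi^ke^{-\phi\tau}\rho^k(d\mathbf y)$ on admissible tuples. Given $\mathbf Y$, the other points form a Poisson process of intensity $\phi\rho|_D$.

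The law of $\mathbf Y$ has mass one for every $\phi$. Hence $Ee^{-t\tau}=(\phi/(\phi+t))^k$, so $\phi\tau$ has the gamma law with shape $k$.

**Step 2: differentiating in $\phi$.** Put $\omega(z)=Ee^{izW}$ and $\bar w=EW$. Remove from $\Psi$ the jumps generated by $D^c$, setting $\Psi_D(u)=\Psi(u)-\int_{D^c}(1-\omega(u\cdot y))\,d\rho$. For some vector $\beta=\beta(\mathbf y)$,

$$\Psi_D(u)=-i\beta\cdot u+\tfrac12u^\top\Sigma u-\int_D\big(\omega(u\cdot y)-1-i\bar w\,u\cdot y\big)\,d\rho.\tag{11}$$

Conditioning on $\mathbf Y$ gives

$$e^{-\phi\Psi(u)}=\int\phi^ke^{-\phi\tau}e^{-\phi\Psi_D(u)}\prod_{j\le k}\omega(u\cdot y_j)\,\rho^k(d\mathbf y),$$

integrated over admissible tuples. Since $\operatorname{Re}\Psi_D\ge0$ and $|\Psi_D-\Psi|\le2\tau$, we may differentiate under the integral:

$$-\Psi(u)e^{-\phi\Psi(u)}=E\big[(k/\phi-\tau-\Psi_D(u))\,e^{iu\cdot X}\big].\tag{12}$$

Next, there are polynomials $q_2,\dots,q_{a+1}$, depending only on $a$, such that

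$$\omega(z)-1-i\bar wz=\sum_{l=2}^{a+1}(iz)^l\,E\big[q_l(W)e^{izW}\big].\tag{13}$$

To see this, write the left side as $(iz)^2\int_0^1E(W-w)_+\,e^{izw}dw$, where $E(W-w)_+$ is a polynomial in $w$. Integrating the derivative of $w^{j+1}(1-w)e^{izw}$ gives

$$(j+1)\int_0^1w^je^{izw}dw=\int_0^1w^{j+1}\big(j+2-iz(1-w)\big)e^{izw}dw.$$

After $a-1$ applications, every integrand is divisible by $w^{a-1}$. This proves (13).

Let $f=\sum c_re^{iu_r\cdot x}$, and write $\partial_e=e\cdot\nabla$. Insert (11) and (13) into (12). Given $\mathbf Y$, apply the Mecke formula to the marked points in $D$; adding a point $(y,w)$ adds $yw$ to $X$. We obtain

$$-\sum_rc_r\Psi(u_r)e^{-\phi\Psi(u_r)}=E\big[(k/\phi-\tau)f(X)\big]+E\big[E(H\mid\mathbf Y)\big],\tag{14}$$

where

$$H=\partial_\beta f(X)+\tfrac12\operatorname{tr}\big(\Sigma\nabla^2f(X)\big)+\frac1\phi\sum_{j>k}\sum_{l=2}^{a+1}q_l(W_j)\,\partial_{Y_j}^lf(X).$$

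The variable $H$ is integrable given $\mathbf Y$, because $D$ is bounded and $\int_D|y|^2d\rho<\infty$.

**Step 3: integration by parts.** In this step we condition on the $\sigma$-field $\mathcal G$ generated by all the $Y_j$. By the Lévy–Itô decomposition, $X$ is then a constant, plus a $N(0,\phi\Sigma)$ vector, plus the independent series $\sum_jY_j(W_j-\bar w)$. Put

$$Q=\phi\Sigma+\sum_{m\ge L}A_m,\qquad F^2=E\big(|f(X)|^2\mid\mathcal G\big).$$

We claim that, for every vector $e$, index $j$, bounded function $q$ and $1\le l\le a+1$,

$$\big|E\big[q(W_j)\,\partial_e^lf(X)\mid\mathcal G\big]\big|\le C\,\|q\|_\infty\,(e^\top Q^{-1}e)^{l/2}F.\tag{15}$$

The density of $W$ has total variation $2a$. Let $M$ be the matrix whose columns are the points of round $m$, so that $A_m=MM^\top$. The contribution of this round to $X$ has a density whose total variation in direction $e$ is at most

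$$2a\,|M^{-1}e|_1\le2a\sqrt{d\,e^\top A_m^{-1}e}.$$

Let *block* $i$ consist of rounds $3i-2$, $3i-1$ and $3i$, and let $T_i$ be its contribution to $X$. Condition each of its three rounds on the line parallel to $e$ on which that round's contribution lies. The total variations of the three conditional densities are independent, and their means are the directional variations just bounded.

Apply the three-summand bound on these lines, average, and use (10). This shows that $T_i$ has Fisher information at most $Ce^\top A_{3i}^{-1}e$ in direction $e$. So there is a centered score vector $S_i=S_i(T_i)$ with

$$E\nabla g(T_i)=E[S_i\,g(T_i)],\qquad E\,S_iS_i^\top\preceq CA_{3i}^{-1},$$

for all trigonometric polynomials $g$.

Discard the block containing $j$, and deal the other blocks cyclically into $a+1$ groups. Split the normal vector into $a+1$ independent parts of equal covariance, one for each group. For a group $G$ with normal part $N_G$, put

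$$Q_G=\frac{\phi\Sigma}{a+1}+\sum_{i\in G}A_{3i},\qquad S_G=Q_G^{-1}\Big(N_G+\sum_{i\in G}A_{3i}S_i\Big).$$

This is the weighting in Stam's inequality [17], and the series converges in $L^2$. If $T_G$ is the contribution of the group to $X$, independence gives $E\nabla g(T_G)=E[S_G\,g(T_G)]$ and $E\,S_GS_G^\top\preceq CQ_G^{-1}$.

Each group contains one of any $a+2$ consecutive blocks. So for every $m\ge L$ it contains a block $i$ with $m-L<3i\le m$. Each $i$ serves at most $L$ values of $m$, and (10) gives $Q\preceq CQ_G$.

Now integrate by parts once in each of $l$ different groups. The expectation in (15) becomes

$$E\Big[q(W_j)f(X)\prod_{t=1}^l(e\cdot S_{G_t})\,\Big|\,\mathcal G\Big].$$

The $l$ scores are independent, so Cauchy–Schwarz proves (15).

For $j>k$ we have $Y_j^\top Q^{-1}Y_j\le1$. Also,

$$\phi\operatorname{tr}(\Sigma Q^{-1})+\sum_{j>k}Y_j^\top Q^{-1}Y_j\le d.$$

Write $\Sigma$ as a sum of rank-one matrices and apply (15) to each term of $H$. This gives

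$$|E(H\mid\mathcal G)|\le C\big(\phi^{-1}+(\beta^\top Q^{-1}\beta)^{1/2}\big)F.$$

Since $E(k/\phi-\tau)^2=k/\phi^2$, relations (7) and (14) and Cauchy–Schwarz yield

$$J(\phi)\le C/\phi+C\big(E\,\beta^\top Q^{-1}\beta\big)^{1/2}.\tag{16}$$

**Step 4: $Q$ is rarely small.** Write $Q=A_L+Q'$, and put

$$\bar Q=E(Q'\mid\mathbf Y)=\phi\Sigma+\phi\int_Dyy^\top d\rho,\qquad R=\sup_{u\ne0}\frac{u^\top\bar Qu}{u^\top Qu}.$$

Condition on $\mathbf Y$, fix $\lambda\ge1$, and let $M_\lambda=\bar Q+\lambda A_L$. If $v^\top M_\lambda v=1$, then (10) gives $(v\cdot y)^2\le4^d/\lambda$ on $D$. Thus $v^\top(Q'-\bar Q)v$ is a compensated Poisson sum whose jumps and variance are both at most $4^d/\lambda$. By Bernstein's inequality, its absolute value exceeds $1/(2d)$ with probability at most $2e^{-c\lambda}$.

Apply this to the $d^2$ vectors $v_i$ and $(v_i\pm v_j)/\sqrt2$, $i<j$, where $(v_i)$ is an $M_\lambda$-orthonormal basis. Outside an event of probability at most $2d^2e^{-c\lambda}$, all entries of $Q'-\bar Q$ in this basis are at most $1/(2d)$ in absolute value. Then $Q'-\bar Q\succeq-M_\lambda/2$, so $\bar Q\preceq2Q'+\lambda A_L\preceq2\lambda Q$. Therefore $P(R>2\lambda)\le2d^2e^{-c\lambda}$.

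Together with the gamma law of $\phi\tau$, this shows that $Z=2\phi\tau+R$ satisfies

$$Ee^{2c_0Z}\le C\tag{17}$$

for some $c_0\in(0,1]$ depending only on $d$ and $a$.

**Step 5: the drift.** Choose a random $u$ with $u^\top Qu=1$ and $u\cdot\beta=(\beta^\top Q^{-1}\beta)^{1/2}$. Since $|\omega(z)-1-i\bar wz|\le z^2/2$, equation (11) gives

$$|\Psi(u)+iu\cdot\beta|\le2\tau+\frac{u^\top\bar Qu}{2\phi}\le\frac Z\phi.$$

In particular $\phi\operatorname{Re}\Psi(u)\le Z$. We may assume $B(c_0\phi)<\infty$, and then (2) gives $|\Psi(u)|\le B(c_0\phi)e^{c_0Z}$. Consequently,

$$(\beta^\top Q^{-1}\beta)^{1/2}\le Z/\phi+B(c_0\phi)\,e^{c_0Z}.$$

Substituting into (16) and using (17) proves (9). ∎

### A.4 Proof of Theorem 2.7

By Theorem 2.6, $J$ is finite, and (3) is equivalent to $\int_0^1\phi^nJ(\phi)\,d\phi<\infty$. Let $p_\phi(x)$ be a jointly measurable version of the density.

Suppose (3) holds, and let $U=\{\delta<|x|<1/\delta\}$. We have the standard bound $P(X_\phi\in U)\lesssim\phi$ near zero [6]. The Kolmogorov–Rogozin concentration inequality, applied to a nonconstant coordinate, gives $P(X_\phi\in U)\lesssim\phi^{-1/2}$ at infinity. There we also have $J(\phi)\lesssim\phi^{-1/2}$. Since $n\ge2$,

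$$\int_{U^n}\int_0^\infty J(\phi)\prod_ip_\phi(x_i)\,d\phi\,dx=\int_0^\infty J(\phi)P(X_\phi\in U)^n\,d\phi<\infty.$$

Letting $\delta\downarrow0$ proves propriety almost everywhere.

Suppose (3) fails. Each $x\in O$ is the center of a ball, of radius $2\delta$ say, on which $\nu$ dominates a multiple of Lebesgue measure. Split off the compound Poisson component with that uniform Lévy measure. For small $\phi$, with probability $\gtrsim\phi$, this component has exactly one jump and the remainder has norm below $\delta$. Hence $p_\phi\gtrsim\phi$ almost everywhere on the concentric ball of radius $\delta$.

The posterior is therefore improper almost everywhere on any product of $n$ such smaller balls. Countably many of these products cover $O^n$. ∎

### A.5 Proof of Theorem 2.8

Let $\mathcal A_m$ be the space of functions $\chi$ with $\|\chi\|_\phi=O(\phi^{-m/2})$ as $\phi\to\infty$. Proposition 2.4 gives three facts:

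* $\mathcal A_0$ consists of all functions whose norm is finite for some $\phi$.
* Its members that vanish at $0$ lie in $\mathcal A_1$.
* $\mathcal A_l\mathcal A_m\subset\mathcal A_{l+m}$.

Put $T\chi(u)=(\chi(u)-\chi(0))/(iu)$. Let $\mathcal S$ be the set of smooth $\chi$ with $T^m\chi\in\mathcal A_0$ for all $m\ge0$. Since $T(\chi\xi)=(T\chi)\xi+\chi(0)T\xi$, the set $\mathcal S$ is an algebra.

**Step 1: every $\chi\in\mathcal A_0$ of the form (4) lies in $\mathcal S$.** Define $g_1$ by $g_1(x)\nu(x)=\int_x^\infty g\,d\nu$ for $x>0$ and $g_1(x)\nu(x)=-\int_{-\infty}^xg\,d\nu$ for $x<0$. Both sides vanish where $\nu(x)=0$.

Monotonicity gives $|g_1(x)|\sqrt{\nu(x)}\le\int_x^\infty|g(y)|\sqrt{\nu(y)}\,dy$ for $x>0$, and similarly for $x<0$. By Hardy's inequality,

$$\int|x|^mg_1^2\,d\nu\le4\int|x|^{m+2}g^2\,d\nu<\infty\qquad(m\ge0).$$

Fubini's theorem gives $T\chi=c-c'iu+\hat g_1$. This lies in $\mathcal A_0$ by Proposition 2.4, since $iu\in\mathcal A_0$ when $\Sigma>0$. Also $T\chi-c$ again has the form (4), so the claim follows by induction.

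**Step 2: if $\chi\in\mathcal S$ and $\chi(u)=O(u^m)$ at zero, then $\chi\in\mathcal A_m$.** Take a smooth probability density with compact support in an interval where $\nu$ is bounded away from zero. Let $\theta$ be its characteristic function. Both $1-\theta$ and $iu\theta$ have the form $\hat g$ with $g\in L^2(\nu)$, so both lie in $\mathcal A_1$.

Expanding $(\theta+(1-\theta))^{2m}$ gives $1=\theta^mP_1(\theta)+(1-\theta)^mP_2(\theta)$ for some polynomials $P_1,P_2$. Since $\chi=(iu)^mT^m\chi$,

$$\chi=(iu\theta)^mP_1(\theta)\,T^m\chi+(1-\theta)^mP_2(\theta)\,\chi\in\mathcal A_m.$$

**Step 3: an asymptotically orthonormal system.** Put

$$z(u)=\frac1{\kappa_2}\Big(i\Sigma u+\int(e^{iux}-1)\,x\,d\nu\Big)=iu+O(u^2),\qquad\zeta=\sqrt{\kappa_2\phi}\;z.$$

Cauchy–Schwarz gives $[\zeta]\preceq\phi K$. So $z\in\mathcal A_0$, and $z\in\mathcal S$ by Step 1. For a real polynomial $P(t)=\sum c_rt^r$, Cauchy–Schwarz and the Schur product theorem give

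$$[P(\zeta)]\preceq\Big(\sum_rc_r^2\,r!\Big)\sum_r\frac{[\zeta]^r}{r!}\preceq\Big(\sum_rc_r^2\,r!\Big)e^{\phi K}.$$

Thus $\|P(\zeta)\|_\phi^2\le\sum c_r^2r!$.

Conversely, suppose $\|P(\zeta)\|_\phi\le N$ along a sequence $\phi\to\infty$. Evaluate the kernel inequality at the frequencies $u/\sqrt{\kappa_2\phi}$ and pass to the limit. This gives $P(iu)\overline{P(iv)}\preceq N^2e^{uv}$.

The kernel $e^{uv}$ is that of the standard normal law. For this law, $(iu)^r$ is represented in Definition 2.3 by the $r$th Hermite polynomial, whose squared norm is $r!$. These polynomials are orthogonal, so $N^2\ge\sum c_r^2r!$. By polarization, the functions $\zeta^r/\sqrt{r!}$ are asymptotically orthonormal.

**Step 4: the determinants.** Let $\chi\in V$ have leading term $A_\chi(iu)^r$. By Steps 1 and 2, $\chi-A_\chi z^r\in\mathcal A_{r+1}$. Hence

$$\big\|(\kappa_2\phi)^{r/2}\chi-A_\chi\zeta^r\big\|_\phi\to0.$$

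By Step 3, any family in $V$ with distinct orders has a Gram determinant asymptotic to the product of the factors $A_\chi^2\,r!\,(\kappa_2\phi)^{-r}$.

Choose a basis of $V'$ with distinct orders, and add a function $\Psi-\chi$, $\chi\in V'$, of order $r_*$. This order does not occur in $V'$, since otherwise it could be raised. We obtain a basis of $V$ with orders $r_0,\dots,r_p$.

The ratio of the Gram determinants of these two bases is $\pi_R^2$, which proves the second formula. Finally, $\det I$ is $\phi^{2p}$ times the Gram determinant of the basis of $V$, up to a positive factor independent of $\phi$. This proves the first formula. ∎
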